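# Beyond Fresh Contexts: The Oracle Complexity of Nonsmooth Nonconvex Conditional Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study conditional stochastic optimization in which a convex Lipschitz loss is applied to the conditional mean of a smooth random map from $\mathbb R^d$ to $\mathbb R^m$. The best general guarantee known to us finds an $\varepsilon$-stationary point with $O(\varepsilon^{-8})$ oracle calls. It draws a new context at every iteration and estimates its conditional mean from scratch. We keep the contexts and track their conditional means on several time scales and at several accuracies.

This reduces the cost to $\tilde O(d\varepsilon^{-5})$. We also prove that every randomized algorithm needs $\Omega(\min\{d,\varepsilon^{-2}\}\,\varepsilon^{-5})$ calls once $d\ge C\log(1/\varepsilon)$, even for $m=2$. The complexity is therefore $\tilde\Theta(d\varepsilon^{-5})$ throughout $C\log(1/\varepsilon)\le d\le\varepsilon^{-2}$. For arbitrary $d$ and fixed $m$, a polynomial-time algorithm needs $\tilde O(\varepsilon^{-15/2})$ calls, so $\varepsilon^{-8}$ is also suboptimal as a bound independent of $d$. When one known matrix of logarithmic trace dominates the second moments of the Jacobian, the dimension-free complexity is $\tilde\Theta(\varepsilon^{-7})$.

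## 1 Introduction

In machine learning, conditional stochastic optimization (CSO) is the task of minimizing

$$
F(x)=\mathbb E_\xi\, f_\xi\big(g_\xi(x)\big),\qquad g_\xi(x)=\mathbb E\big[G(x;\xi,\eta)\mid \xi\big],\qquad x\in\mathbb R^d. \tag{1}
$$

Here $\xi$ is a context and $\eta$ is an inner sample whose law depends on $\xi$. In instrumental-variable regression the context is an instrument. In invariant learning it is an example to be perturbed, and in group-robust learning it is a subpopulation.

When $f_\xi$ is smooth, multilevel Monte Carlo (MLMC) removes the bias of plug-in gradients at little cost (Hu et al., 2021; Goda and Kitade, 2023). This paper concerns outer functions that are only convex and Lipschitz, such as the absolute loss, the hinge loss, and the hinge in conditional value-at-risk. With a smooth nonlinear inner map, $F$ is weakly convex, and stationarity is measured by the gradient of its Moreau envelope.

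The benchmark in this setting is the $O(\varepsilon^{-8})$ bound for biased stochastic gradient descent (BSGD) of Hu et al. (2020b). It is the product of two costs. The subgradient method consumes $\varepsilon^{-4}$ contexts. Each context needs $\varepsilon^{-4}$ inner samples, because a perturbation of order $\varepsilon^2$ can destroy $\varepsilon$-stationarity. MLMC gradients do not help directly, since two nearby estimates of $g_\xi(x)$ can lie on opposite sides of a kink. Whether this product is necessary has, to our knowledge, remained open.

We reduce the cost by paying for an accurate conditional mean once and then updating it as $x$ moves. The difficulty is that the iterates come to depend on the retained contexts. We control this dependence in two ways.

- Our first algorithm makes its estimates accurate for every possible state of the trackers. Each tracker depends on only logarithmically many past iterates, so a union bound is affordable.
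- Our second algorithm adds noise, so that the iterates reveal little about any one context. It gives the coarse MLMC levels a small positive weight, and convexity then absorbs the errors that remain.

Our contributions are as follows.

- **An optimal algorithm.** It uses $\tilde O(d\varepsilon^{-5})$ oracle calls, for any $m$ and any distribution of contexts (Theorem 4).
- **A polynomial-time improvement in every dimension.** A noisy subgradient method uses $\tilde O(\sqrt d\,\varepsilon^{-13/2})$ calls, or $\tilde O(\varepsilon^{-15/2})$ calls for fixed $m$ and arbitrary $d$ (Theorem 6).
- **A matching lower bound.** All randomized algorithms need $\Omega(\min\{d,\varepsilon^{-2}\}\varepsilon^{-5})$ calls, including those that revisit contexts and inner samples (Theorem 7).

Section 2 reviews earlier work, and Section 3 describes the oracle and the algorithms. Section 4 states the guarantees, Section 5 treats dominated Jacobians, and Section 6 lists the cases that remain open. The appendices contain the proofs.

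## 2 Related Works

Three lines of work bear on our results.

**Conditional stochastic optimization.** Hu et al. (2020a) analyze sample average approximation. For Lipschitz outer functions, their bound at value accuracy $\varepsilon^2$ is $\tilde O(d\varepsilon^{-8})$ samples. Hu et al. (2020b) analyze BSGD. Their lower bounds concern an abstract biased-gradient oracle and do not constrain methods that return to a context. The faster nonconvex rates of Hu et al. (2021) and He and Kasiviswanathan (2023) require a smooth outer function. Without nesting, weakly convex optimization has complexity $\Theta(\varepsilon^{-4})$ (Davis and Drusvyatskiy, 2019; Li and Pan, 2026).

**Tracking inner expectations.** For a single context, prox-linear methods attain $O(\varepsilon^{-5})$ (Tran-Dinh et al., 2020; Zhang and Xiao, 2022). For $n$ contexts, Wang and Yang (2022) and Hu et al. (2023) maintain one tracker per context. Chen et al. (2025) obtain $O(n\varepsilon^{-5})$ with nonsmooth outer functions, for a relaxed stationarity notion or under a regularity condition. These bounds grow with $n$. Li et al. (2024) hold a sample of outer scenarios fixed and run parallel trackers on it for likelihood-free variational inference, and we use the same arrangement.

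Our trackers combine recursive differences (Fang et al., 2018) with nested reference points (Zhou et al., 2018; Asi et al., 2021). We also use MLMC for function values (Giles, 2015) and medians of independent estimates (Nemirovski and Yudin, 1983).

**Adaptive reuse and lower bounds.** Dwork et al. (2015) and Bassily et al. (2016) showed that differential privacy permits adaptive reuse of a sample. Hassidim et al. (2020) applied this principle to an algorithm's internal randomness. Our Lemma 9 is a standard consequence of it and of Gaussian composition (Bun and Steinke, 2016).

Our lower bound uses a hidden descending path, as do Aldous (1983), Vavasis (1993), and Bubeck and Mikulincer (2020). Slowing progress along a chain with oracle noise is due to Arjevani et al. (2023). Hiding one sign per context appears in the convex lower bound of Wang and Yang (2023).

## 3 Problem Setting and Algorithm Design

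Section 3.1 fixes the oracle and the slow iteration. Section 3.2 constructs the trackers, and Sections 3.3 and 3.4 give two ways to choose a step from them.

### 3.1 Oracle and Stationarity

An algorithm may draw a context $\xi$, which gives it access to $f_\xi$. It may draw inner samples for any context it holds. One *oracle call* returns $G(x;\xi,\eta)\in\mathbb R^m$ and the Jacobian $\nabla G(x;\xi,\eta)$, for a chosen $x$ and a previously drawn pair $(\xi,\eta)$. Inner samples are observed only through these calls.

Let $\hat x=\arg\min_z\{F(z)+\|z-x\|^2\}$. We call $x$ **$\varepsilon$-stationary** if $2\|x-\hat x\|\le\varepsilon$. The vector $2(x-\hat x)$ is the gradient of the Moreau envelope at $x$, and it belongs to $\partial F(\hat x)$.

Fix $\varepsilon\in(0,1/2]$ and let $R=2^{-q}$ be the largest power of two not exceeding $\varepsilon/100$. Both algorithms run

$$
x_0=0,\qquad x_{k+1}=x_k+w_k,\qquad \|w_k\|\le R,\qquad 0\le k<K:=R^{-2}, \tag{2}
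$$

and return a uniformly chosen point among $x_0,\dots,x_{K-1}$. The step $w_k$ approximately minimizes the convex model

$$
\Phi_x(w)=\mathbb E_\xi f_\xi\big(g_\xi(x)+\nabla g_\xi(x)w\big)-F(x)
$$

at $x=x_k$. We group the steps into $1/R$ consecutive *windows* of $1/R$ steps each.

### 3.2 Trackers on Several Time Scales

A *scenario* $Z=(\xi,\eta_1,\eta_2,\dots)$ consists of a context and conditionally i.i.d. inner samples. Write $\bar G_N(x)=N^{-1}\sum_{i\le N}G(x;\xi,\eta_i)$.

At step $k$ the *anchors* are $a_j=x_{k(j)}$, where $k(j)=2^{q-j}\lfloor k/2^{q-j}\rfloor$ and $0\le j\le q$. Thus $a_0$ is the start of the window, $a_q=x_k$, and

$$
\|a_j-a_{j-1}\|\le 2^{-j}. \tag{3}
$$

The tracker of accuracy level $l\ge0$ is

$$
u^l=\bar G_{4^{l+q}}(a_0)+\sum_{j=1}^q\Big[\bar G_{4^{l+q-j}}(a_j)-\bar G_{4^{l+q-j}}(a_{j-1})\Big],\qquad J^l=\nabla\bar G_{4^l}(a_q). \tag{4}
$$

The $j$th term is recomputed only when $k(j)$ changes. Large batches therefore move slowly and small batches move quickly. Define

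$$
\phi^l(w)=f_\xi(u^l+J^lw)-f_\xi(u^l),\qquad \phi^{-1}=0,\qquad D^l=\phi^l-\phi^{l-1}.
$$

Let $\delta_l=(q+2)R\,2^{-l}$, and let $L\ge1$ be the least integer with

$$
(L+1)\delta_L\le R^2. \tag{5}
$$

Then $L=O(q)$ and $2^L=O(q^2/R)$.

### 3.3 Median of Replicas

The first algorithm draws its scenarios once and restricts the steps to the lattice $\mathcal L=(R^2/\sqrt d)\,\mathbb Z^d$.

**Algorithm 1.** Set $n_l=\lceil144(L+1)\delta_l^2/R^4\rceil$. Let $B$ be the least odd integer that is at least $8[(q+2)d\log(7/R^3)+\log(1/R)]$.

1. Draw $B$ independent replicas. Each contains $n_l$ independent scenarios for every level $0\le l\le L$.
2. At step $k$, update all trackers. For replica $b$, let $Y_b(w)$ be the sum over $l$ of the average of $D^l(w)$ over its level-$l$ scenarios.
3. Choose $w_k$ to minimize $\operatorname{median}_bY_b(w)$ over $w\in\mathcal L$ with $\|w\|\le R$.

Step 3 makes no oracle calls, but exhaustive search takes time exponential in $d$.

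### 3.4 Noisy Multilevel Subgradients

The second algorithm takes step $k$ within a subspace $V_k$ of dimension at most $p$. There are two options.

- **Option I.** Take $V_k=\mathbb R^d$ and $p=d$.
- **Option II.** Take $p=m/R^2$. Average $\nabla G^\top\nabla G$ at $x_k$ over $m/R^4$ fresh pairs $(\xi,\eta)$. Let $V_k$ be spanned by the eigenvectors of this average whose eigenvalues exceed $R^2$.

Set $H=2L+2$, $T=H^2/R^2$, $\beta=R/(8(L+1))$, and

$$
\omega_l=\frac{2^l}{2^{L+1}-1},\qquad c_l=\sum_{i=l}^L\omega_i,\qquad \alpha_l=\frac{\omega_l}{6},\qquad n'_l=\left\lceil\frac8{\alpha_l}\sqrt{\frac{pT\log(1/\beta)}R}\,\right\rceil .
$$

Fix a measurable subgradient selection $f'_\xi$. Put $\partial\phi^l(w)=(J^l)^\top f'_\xi(u^l+J^lw)$ and $\partial D^l=\partial\phi^l-\partial\phi^{l-1}$, with $\partial\phi^{-1}=0$.

**Algorithm 2.**

1. At the start of each window, draw a fresh pool of $n'_l$ scenarios for each level $0\le l\le L$.
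2. At step $k$, update the trackers and form $V_k$, with orthogonal projector $\Pi_k$. Set $y_1=0$.
3. For $t=1,\dots,T$, compute
$$\gamma_t=\sum_{l=0}^L\frac{c_l}{n'_l}\sum_{Z\in\text{pool }l}\partial D^l(y_t),\qquad \tilde\gamma_t=\Pi_k\gamma_t+\zeta_t,\qquad \zeta_t\sim\mathcal N(0,\Pi_k/p).$$
Let $y_{t+1}$ be the projection of $y_t-\tilde\gamma_t/T$ onto the ball of radius $R$ in $V_k$.
4. Set $w_k=T^{-1}\sum_{t\le T}y_t$.

Ordinary MLMC has $c_l=1$ and targets the finest level alone. Our coefficients target the mixture $\sum_l\omega_l\,\mathbb E\phi^l$.

## 4 Theoretical Results

Vector norms are Euclidean, and matrix norms are operator norms unless marked otherwise. The notation $\tilde O$ hides logarithmic factors.

**Assumption 1.**

1. Each $f_\xi:\mathbb R^m\to\mathbb R$ is convex and $1$-Lipschitz.
2. Each $G(\cdot;\xi,\eta)$ is continuously differentiable with $\|\nabla G\|\le1$, and each $\nabla g_\xi$ is $1$-Lipschitz.
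3. For every $x$, $\mathbb E[\|G(x;\xi,\eta)-g_\xi(x)\|^2\mid\xi]\le1$.
4. $F$ is finite and $F(0)-\inf F\le1$.

Other constant bounds reduce to these by rescaling $f_\xi$ and $G$, which changes $\varepsilon$ and the envelope parameter by constant factors. Conditions 1 and 2 make $F$ $1$-weakly convex, meaning that $F+\frac12\|\cdot\|^2$ is convex (Drusvyatskiy and Paquette, 2019). They also make $\Phi_x$ and every $\phi^l$ convex and $1$-Lipschitz.

### 4.1 Descent and Tracking Error

We first identify the accuracy that each step needs. Write $\Delta(x)=-\min_{\|w\|\le R}\Phi_x(w)\ge0$.

**Lemma 2.** *Under Assumption 1, suppose that $\mathbb E[\Phi_{x_k}(w_k)+\Delta(x_k)]\le12R^2$ for every $k$. Then the output of (2) is $\varepsilon$-stationary with probability at least $2/3$.*

The next lemma gives the accuracy and cost of one scenario.

**Lemma 3.** *Under Assumption 1, fix deterministic anchors satisfying (3), and fix $\|w\|\le R$. For every $l\ge0$,*

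$$
|\mathbb E\phi^l(w)-\Phi_{a_q}(w)|\le2\delta_l,\qquad \mathbb E\,D^l(w)^2\le36\delta_l^2 .
$$

*Maintaining the function $D^l$ for one scenario costs at most $3\cdot4^{l+q}$ calls per window.*

In the algorithms the anchors depend on the scenarios, so Lemma 3 does not apply to them directly. The next two theorems deal with this dependence.

### 4.2 Upper Bound in Terms of the Dimension

For Algorithm 1 it suffices to control all lattice values of the $q+1$ anchors simultaneously.

**Theorem 4.** *Under Assumption 1, Algorithm 1 returns an $\varepsilon$-stationary point with probability at least $2/3$. It makes $O(d\varepsilon^{-5}\log^6(1/\varepsilon))$ oracle calls and uses $O(d\varepsilon^{-4}\log^6(1/\varepsilon))$ distinct samples.*

Only $\tilde O(d)$ contexts are ever tracked at the finest accuracy. BSGD estimates $\varepsilon^{-4}$ contexts at that accuracy.

**Remark 5.** Belloni et al. (2015) minimize a Lipschitz convex function on a ball to expected error $O(\gamma)$ in polynomial time, given values with uniform error $\gamma/d$. Their method can replace the search in Algorithm 1 if the bias, standard deviation and lattice spacing are divided by $O(d)$. The oracle cost becomes $\tilde O(d^3\varepsilon^{-5})$. We do not use this variant below.

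### 4.3 Polynomial-Time Upper Bound

Algorithm 2 avoids the union bound, which allows the dependence on $d$ to be removed.

**Theorem 6.** *Under Assumption 1, Algorithm 2 returns an $\varepsilon$-stationary point with probability at least $2/3$. Its number of oracle calls is*

$$
\tilde O\big(\sqrt d\,\varepsilon^{-13/2}\big)\ \text{ with Option I},\qquad \tilde O\big(\sqrt m\,\varepsilon^{-15/2}+m\varepsilon^{-6}\big)\ \text{ with Option II}.
$$

*Its running time is polynomial in $d$, $m$ and $1/\varepsilon$, given subgradients of the outer functions.*

The proof has three steps.

(i) *Stability.* The noise ensures that averaging a statistic over pool $l$ biases it by roughly an $\alpha_l$ fraction of its mean absolute value.

(ii) *Decomposition.* The relevant statistic is a directional derivative of $D^l$. It splits into a value difference of order $\delta_l$ and two Bregman remainders, which may be much larger.

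(iii) *Absorption.* The remainders are nonnegative, and the mixture $\sum_l\omega_l\mathbb E\phi^l$ contributes each of them with a favorable sign. The weights $\omega_l$ are large enough to cancel the bias from step (i).

### 4.4 Lower Bound

We now show that the factors $d$ and $\varepsilon^{-5}$ must multiply.

**Theorem 7.** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $d\ge C\log(1/\varepsilon)$. For every randomized algorithm making at most*

$$
c\min\{d,\varepsilon^{-2}\}\,\varepsilon^{-5}
$$

*oracle calls, there is an instance satisfying Assumption 1 on which the output is $\varepsilon$-stationary with probability at most $1/3$. The instance has $m=2$, outer function $(u_1+|u_2|)/\sqrt2$, bounded noise, and $1$-Lipschitz sample Jacobians.*

The instance is a hidden trench with $\Theta(1/\varepsilon)$ gates, and all its stationary points lie near the far end. Passing a gate requires approximately recovering a code of $n\asymp\min\{d,\varepsilon^{-2}\}$ signs, one per context. Each sign is observed through a coin of bias $\Theta(\varepsilon^2)$, so a gate costs $\Omega(n\varepsilon^{-4})$ calls. All gates share the same coordinates, which keeps the dimension at $n+O(\log(1/\varepsilon))$.

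Theorems 4 and 7 determine the complexity up to a factor $\log^6(1/\varepsilon)$ whenever $C\log(1/\varepsilon)\le d\le\varepsilon^{-2}$.

## 5 Extension: Inner Maps with a Dominated Jacobian

Suppose that a known matrix $\Sigma$ satisfies

$$
\mathbb E\big[\nabla G(x;\xi,\eta)^\top\nabla G(x;\xi,\eta)\big]\preceq\Sigma\qquad\text{for all }x. \tag{6}
$$

For example, let $G=\ell(\langle\varphi,x\rangle)$ for a random feature vector $\varphi$ and a link with $|\ell'|\le1$. Then (6) holds with $\Sigma=\mathbb E\varphi\varphi^\top$. Under (6) the dimension-free exponent can be determined exactly.

**Proposition 8.** *Under Assumption 1 and (6), $O(\operatorname{tr}(\Sigma)\,\varepsilon^{-7}\log^6(1/\varepsilon))$ calls suffice for every $d$ and $m$. Conversely, for $\varepsilon\le\varepsilon_0$ and $d\ge\varepsilon^{-2}$, there is a matrix $\Sigma$ of trace $O(\log(1/\varepsilon))$ for which $\Omega(\varepsilon^{-7})$ calls are necessary.*

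## 6 Conclusion

For CSO with a convex Lipschitz outer function and a smooth inner map, we have shown that the oracle complexity is $\tilde\Theta(d\varepsilon^{-5})$ when $C\log(1/\varepsilon)\le d\le\varepsilon^{-2}$. For fixed inner dimension, the $\varepsilon^{-8}$ bound can be improved in polynomial time for every $d$.

Three questions remain open.

- Without (6), we only locate the exponent for unrestricted $d$ and fixed $m$ between $7$ and $15/2$. If $m$ is also unrestricted, we do not improve the upper exponent $8$.
- Our lower bound does not cover $d=o(\log(1/\varepsilon))$.
- We do not know whether linear dependence on $d$ in Theorem 4 is attainable in polynomial time.

## Appendix A. Proof of the Dimension-Dependent Upper Bound

**Proof of Lemma 2.** Assumption 1 gives

$$
|F(x+w)-F(x)-\Phi_x(w)|\le\tfrac12\|w\|^2. \tag{7}
$$

Suppose that $x$ is not $\varepsilon$-stationary, so that $\rho=\|\hat x-x\|>\varepsilon/2\ge R$. Since $F+\|\cdot-x\|^2$ is $1$-strongly convex, $F(\hat x)\le F(x)-\frac32\rho^2$. By (7), $\Phi_x(\hat x-x)\le-\rho^2$. Convexity and $\Phi_x(0)=0$ then give $\Delta(x)\ge R\rho>\varepsilon R/2$.

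By (7) and the hypothesis,

$$
\mathbb E[F(x_{k+1})-F(x_k)]\le-\mathbb E\Delta(x_k)+12.5R^2 .
$$

Summing over the $K=R^{-2}$ steps yields $K^{-1}\sum_k\mathbb E\Delta(x_k)\le13.5R^2$. Markov's inequality bounds the failure probability by $27R/\varepsilon<1/3$. ∎

**Proof of Lemma 3.** Condition on $\xi$. The vector $u^l+J^lw$ is a sum of $q+2$ sample averages, and its mean is $g_\xi(a_q)+\nabla g_\xi(a_q)w$. The root mean square errors of these averages are at most

- $2^{-(l+q)}$ for the first term of (4);
- $2^{-j}\cdot2^{-(l+q-j)}$ for the $j$th difference, by (3);
- $R\,2^{-l}$ for $J^lw$.

Each bound equals $R2^{-l}$. Minkowski's inequality therefore bounds the total error by $\delta_l$, and the same holds at $w=0$.

Let $\phi^\infty(w)=f_\xi(g_\xi(a_q)+\nabla g_\xi(a_q)w)-f_\xi(g_\xi(a_q))$. We obtain $\|\phi^l(w)-\phi^\infty(w)\|_{L^2}\le2\delta_l$. This also holds for $l=-1$, because $|\phi^\infty(w)|\le R$. Since $\mathbb E\phi^\infty=\Phi_{a_q}$ and $\delta_{l-1}=2\delta_l$, both estimates follow.

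In one window the first term of (4) is computed once. The $j$th difference is computed $2^j$ times, at a cost of $2\cdot4^{l+q-j}$ calls each. The total is at most $3\cdot4^{l+q}$. The calls for $j=q$ also supply $J^l$, and level $l-1$ uses a subset of the same calls. ∎

**Proof of Theorem 4.** Fix anchors satisfying (3) and a step $\|w\|\le R$. By Lemma 3 and (5), $Y_b(w)$ has bias at most $2\delta_L\le R^2$ and variance at most $\sum_l36\delta_l^2/n_l\le R^4/4$. Chebyshev's inequality gives

$$
\mathbb P\big(|Y_b(w)-\Phi_{a_q}(w)|>2R^2\big)\le1/4 .
$$

By Hoeffding's inequality, the median has error above $2R^2$ with probability at most $e^{-B/8}$.

All iterates and steps lie in $\mathcal L$ and have norm at most $1/R$. A ball of radius $\rho$ has volume at most $(\rho\sqrt{2\pi e/d})^d$. Comparing with the volume of a lattice cell shows that there are at most $(7/R^3)^d$ such points.

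Take a union bound over the tuples $(a_0,\dots,a_q,w)$ of these points that satisfy (3) and $\|w\|\le R$. With probability at least $1-R$, every median has error at most $2R^2$. This event covers the anchors that the algorithm actually visits.

Rounding coordinates toward zero sends any point of the radius-$R$ ball to a lattice point of that ball within distance $R^2$. On the event above we therefore have $\Phi_{x_k}(w_k)+\Delta(x_k)\le5R^2$. Off the event this quantity is at most $2R$. Its expectation is at most $7R^2$, and Lemma 2 applies.

Finally,

$$
\sum_{l=0}^Ln_l4^{l+q}\le144(L+1)^2(q+2)^2R^{-4}+2\cdot4^{L+q}=O(q^4R^{-4}).
$$

Multiplying by $B=O(dq^2)$ bounds the number of samples. Multiplying further by $3/R$ bounds the number of calls. ∎

## Appendix B. Proof of the Polynomial-Time Upper Bound

Fix a window and condition on everything before it. Let $\mathcal T$ record all subspaces $V_k$ and noisy directions $\tilde\gamma_t$ in the window. This record determines the anchors and all inner iterates.

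**Lemma 9.** *Let $Z$ be a given member of pool $l$, and let $Z'$ be an independent scenario. For every measurable $\Psi$ with $|\Psi|\le h$,*

$$
|\mathbb E\Psi(\mathcal T,Z)-\mathbb E\Psi(\mathcal T,Z')|\le2\alpha_l\,\mathbb E|\Psi(\mathcal T,Z')|+2\beta h .
$$

**Proof.** Condition on all pools and on $Z'$. Let $\mathcal T'$ be the record obtained when $Z'$ replaces $Z$. Given the same past record, the next subspace has the same law in both runs. The means of the next noisy direction differ by a vector $e_t\in V_k$ with $\|e_t\|\le4/n'_l$.

Under the first run, the log-likelihood ratio of the two records is

$$
\sum_t\big(p\langle e_t,\zeta_t\rangle+\tfrac p2\|e_t\|^2\big),
$$

where the sum covers the $T/R$ directions of the window. The first summand is conditionally centered Gaussian with variance $p\|e_t\|^2$. These variances total at most

$$
\nu=\frac{16pT}{R(n'_l)^2}\le\frac{\alpha_l^2}{4\log(1/\beta)} .
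$$

By the Chernoff bound, the ratio is at most $\nu/2+\sqrt{2\nu\log(1/\beta)}\le\alpha_l$ with probability at least $1-\beta$.

For $0\le\Psi\le h$ it follows that $\mathbb E\Psi(\mathcal T,Z)\le e^{\alpha_l}\mathbb E\Psi(\mathcal T',Z)+\beta h$. The same inequality holds with the two runs exchanged. After averaging over the scenarios, $(\mathcal T',Z)$ has the law of $(\mathcal T,Z')$. Apply both inequalities to the positive and negative parts of a general $\Psi$, and use $e^{\alpha_l}-1\le2\alpha_l$. ∎

**Proof of Theorem 6.** Fix a step $k$ and write $\Phi=\Phi_{x_k}$. Let $w^\circ$ be the minimum-norm minimizer of $\Phi$ over the radius-$R$ ball of $V_k$. It is a function of $(x_k,V_k)$.

*Optimization error.* We have $\|\gamma_t\|\le2L+1$ and $\mathbb E\|\zeta_t\|^2\le1$, so $\mathbb E\|\tilde\gamma_t\|^2\le H^2$. Nonexpansiveness of projection gives

$$
\frac2T\langle\tilde\gamma_t,y_t-w^\circ\rangle\le\|y_t-w^\circ\|^2-\|y_{t+1}-w^\circ\|^2+\frac{\|\tilde\gamma_t\|^2}{T^2}.
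$$

The noise is conditionally centered and $y_t-w^\circ\in V_k$. Summing therefore yields

$$
\frac1T\sum_t\mathbb E\langle\gamma_t,y_t-w^\circ\rangle\le\frac{R^2}2+\frac{H^2}{2T}=R^2. \tag{8}
$$

*Bias from reuse.* Fix $t$. For any scenario define

$$
b^l=\langle\partial\phi^l(y_t),y_t-w^\circ\rangle-\big(\phi^l(y_t)-\phi^l(w^\circ)\big).
$$

Convexity gives $b^l\ge0$, and $b^{-1}=0$. Let $\mathbb E'$ denote expectation when the scenario is independent of $\mathcal T$, and put $\bar b_l=\mathbb E'b^l$. The statistic

$$
\Psi_l=\langle\partial D^l(y_t),y_t-w^\circ\rangle=D^l(y_t)-D^l(w^\circ)+b^l-b^{l-1}
$$

satisfies $|\Psi_l|\le4R$. Lemma 3, applied conditionally on $\mathcal T$, gives $\mathbb E'|\Psi_l|\le12\delta_l+\bar b_l+\bar b_{l-1}$. Since $c_l\le1$, Lemma 9 implies

$$
\mathbb E\langle\gamma_t,y_t-w^\circ\rangle\ge\sum_lc_l\,\mathbb E'\Psi_l-\sum_l\Big[2\alpha_l(12\delta_l+\bar b_l+\bar b_{l-1})+8\beta R\Big].
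$$

Summation by parts and Lemma 3 give

$$
\begin{aligned}
\sum_lc_l\,\mathbb E'\Psi_l&=\sum_l\omega_l\Big(\mathbb E'[\phi^l(y_t)-\phi^l(w^\circ)]+\bar b_l\Big)\\
&\ge\mathbb E[\Phi(y_t)-\Phi(w^\circ)]+\sum_l\omega_l(\bar b_l-4\delta_l).
\end{aligned}
$$

Combine the two displays. For $l<L$, the coefficient of $\bar b_l$ is $\omega_l-2\alpha_l-2\alpha_{l+1}=0$. For $l=L$ it is positive. All the remainders can therefore be dropped.

By (5), $\sum_l\omega_l\delta_l\le(L+1)\delta_L\le R^2$. Also $8\beta R(L+1)=R^2$. Hence

$$
\mathbb E\langle\gamma_t,y_t-w^\circ\rangle\ge\mathbb E[\Phi(y_t)-\Phi(w^\circ)]-9R^2 .
$$

Together with (8) and convexity of $\Phi$, this gives $\mathbb E[\Phi(w_k)-\Phi(w^\circ)]\le10R^2$.

*Subspace error.* There is none under Option I. Under Option II, let $C_k=\mathbb E[\nabla G^\top\nabla G]$ at $x_k$, let $\hat C_k$ be its sample average, and put $\Pi^\perp=I-\Pi_k$. For $\|w\|\le R$, Jensen's inequality gives

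$$
|\Phi(w)-\Phi(\Pi_kw)|\le\mathbb E_\xi\|\nabla g_\xi(x_k)\Pi^\perp w\|\le R\,\|\Pi^\perp C_k\Pi^\perp\|^{1/2}. \tag{9}
$$

Now $\|\Pi^\perp C_k\Pi^\perp\|\le R^2+\|\hat C_k-C_k\|_F$. Since $\|\nabla G^\top\nabla G\|_F^2\le m$, we have $\mathbb E\|\hat C_k-C_k\|_F\le R^2$. Thus $\mathbb E[\Phi(w^\circ)+\Delta(x_k)]\le\sqrt2R^2$. Moreover, $\operatorname{tr}\hat C_k\le m$ ensures $\dim V_k\le p$. The total error is below $12R^2$, so Lemma 2 applies.

*Cost.* We have $n'_l=\tilde O(\sqrt p\,R^{-3/2}2^{L-l})$. By Lemma 3, the trackers cost

$$
\frac3R\sum_ln'_l4^{l+q}=\tilde O\big(\sqrt p\,R^{-5/2}\,4^{L+q}\big)=\tilde O\big(\sqrt p\,R^{-13/2}\big)
$$

calls. Option II adds $Km/R^4=mR^{-6}$ calls. All pools and loops have polynomial size, which gives the running time. ∎

## Appendix C. Proof of the Lower Bound

We first build an instance that satisfies Assumption 1 with absolute constants in place of $1$, and we rescale it at the end. Throughout, $\varepsilon$ is below a sufficiently small absolute constant. Notation in this appendix is local.

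### C.1 The Instance

Set

$$
\lambda=10^4\varepsilon,\qquad a=33\lambda,\qquad\delta=10^4a^2,\qquad N=\lfloor1/(10\lambda)\rfloor,\qquad s_*=5N+3,
$$

$$
r=\lceil200\log(1/\varepsilon)\rceil,\qquad n=\min\{\lfloor d/2\rfloor,\lfloor(10^4a)^{-2}\rfloor\}.
$$

Assume $d\ge4r$, so that $n\ge r$ and $1+r+n\le d$. Write $x=(s,v,w)\in\mathbb R\times\mathbb R^r\times\mathbb R^n$. The instance ignores any further coordinates.

**Hidden parameters.** By the Gilbert–Varshamov bound, there is a set $\mathcal Z$ of at least $e^{r/8}$ unit vectors in $\mathbb R^r$ with pairwise distances at least $1$. The parameters are directions $z_1,\dots,z_N\in\mathcal Z$ and codes $b_1,\dots,b_N\in\{\pm1\}^n$. Put $z_0=0$, $\Gamma_0=0$, and

$$
\tau_j=s-5j,\qquad\Gamma_j(s)=5\sum_{i<j}z_i+\tau_jz_j .
$$

At gate $j$, located at $s=5j$, the trench passes from the line $\Gamma_{j-1}$ to the line $\Gamma_j$. Note that $\Gamma_j-\Gamma_{j-1}=\tau_j(z_j-z_{j-1})$.

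**Cutoffs.** Fix $\psi:\mathbb R\to[0,1]$ with Lipschitz derivative and $|\psi'|\le2$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Let $\kappa(\tau)=60$ for $\tau\le1$ and $\kappa(\tau)=1+59\psi(\tau)$ for $\tau\ge1$. For $Q\ge0$ let $\Theta(Q)=1-(1-5Q)_+^2$. Then $\Theta(Q)\le10Q$ and $\Theta'=10\sqrt{1-\Theta}$.

**A smooth minimum.** Let $\chi(0)=0$ and $\chi'(t)=\min\{1,(3/2-t)_+\}$. For $A,B\ge0$ put $S(A,B)=A\chi(B/A)$, with $S(0,B)=0$. Direct computation gives:

- $S=B$ if $B\le A/2$, and $S=A$ if $B\ge3A/2$.
- If $t=B/A\in[1/2,3/2]$, then $S_A=t^2/2-1/8$ and $S_B=3/2-t$.
- Away from the origin, $S_A,S_B\in[0,1]$ and $S_A+S_B\ge7/8$.
- $\frac78\min\{A,B\}\le S\le\min\{A,B\}$.

**The gates.** Let $\tilde w=\sqrt n\,w/a$, and write $\tau_-=\max\{-\tau,0\}$. Define

$$
\mu_j(w)=\frac1n\sum_{i=1}^n\frac{(\tilde w_i-b_{j,i})^2}{1+(\tilde w_i-b_{j,i})^2},\qquad E_j=a^2\psi(\tau_j)^2\psi(16\mu_j)^2,
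$$

$$
A_j=\|v-\Gamma_{j-1}(s)\|^2+(\tau_j)_+^2+E_j,\qquad B_j=\kappa(\tau_j)\Big(\|v-\Gamma_j(s)\|^2+(\tau_j)_-^2\Big).
$$

Set $P=\Theta(S(A_j,B_j))$ on $|\tau_j|\le3$. Use the formula with $j=1$ for all smaller $s$, and the formula with $j=N$ for all larger $s$.

If $A\ge1$, then either $B\le1/2$ and $S=B$, or both $B$ and $S$ are at least $1/2$. In both cases $\Theta(S)=\Theta(B)$. Likewise, $B\ge1$ implies $\Theta(S)=\Theta(A)$. Within the domain of the $j$th formula we therefore have

$$
P=\Theta(B_j)\ \text{ if }\tau_j\ge1,\qquad P=\Theta(A_j)\ \text{ if }\tau_j\le-1. \tag{10}
$$

On the overlap $2\le\tau_j\le3$, both formulas equal $\Theta(\|v-\Gamma_j(s)\|^2)$. Hence $P$ is well defined.

**The objective.** Let $V(s)$ equal $-s$ for $s\le0$, $s^2-s$ on $[0,1]$, and $s-1$ for $s\ge1$. Define a floor, a plateau and their difference by

$$
h_-(s)=\lambda(V(s-s_*)-s_*),\qquad h_+(s)=1+\lambda V(s),\qquad D=h_+-h_- .
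$$

Since $V$ is $1$-Lipschitz and $\lambda s_*\le1$, we have $D\in[1,3]$. Let $U=h_-+PD$.

The context is a uniform index $i\in\{1,\dots,n\}$. Given $i$, the inner sample consists of independent signs $\eta_1,\dots,\eta_N$ with $\mathbb E\eta_j=\delta b_{j,i}$. Take $f(u)=u_1+|u_2|$ and

$$
G(x;i,\eta)=\Big(U(x)+10\varepsilon\sqrt{1+\|v\|^2},\ \ \delta\tilde w_i-\sum_j\psi(\tau_j)\eta_j\Big).
$$

Then

$$
F(x)=U(x)+10\varepsilon\sqrt{1+\|v\|^2}+\frac\delta n\sum_i\Big|\tilde w_i-\sum_j\psi(\tau_j)b_{j,i}\Big|. \tag{11}
$$

We call $\{|\tau_j|<2\}$ *zone $j$*. The zones are disjoint.

**Lemma 10.** *The norm and Lipschitz constant of $\nabla G$, the noise $\|G-g_i\|$, and the gap $F(0)-\inf F$ are bounded by an absolute constant. Moreover, $\|\nabla_wU\|\le1920a$.*

**Proof.** We have $\|\nabla\mu_j\|\le1/a$ and $\|\nabla^2\mu_j\|\le2/a^2$. Thus $\sqrt{E_j}$ and $\nabla E_j$ are $O(1)$-Lipschitz, and $\|\nabla_wE_j\|\le64a$. The last bound gives $\|\nabla_wU\|\le3\cdot10\cdot64a$.

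On $\tau_j\le1$, the functions $A=A_j$ and $B=B_j$ have $O(1)$-Lipschitz gradients, with $\|\nabla A\|^2=O(A)$ and $\|\nabla B\|^2=O(B)$. The second derivatives of $S$ are $O(1/A)$ and vanish unless $A/2\le B\le3A/2$. By the chain rule, $Q=S(A,B)$ has a locally $O(1)$-Lipschitz gradient off the set $\{A=B=0\}$.

Also $\|\nabla Q\|=O(\sqrt Q)$, because $S_A>0$ requires $A<2B$ and $S_B>0$ requires $B<3A/2$. So $\nabla Q$ extends continuously by zero to that set and is $O(1)$-Lipschitz throughout. Since $\Theta$ is constant above $1/5$, the gradient $\nabla P$ is bounded and $O(1)$-Lipschitz on $\tau_j\le1$. On $\tau_j\ge1$ the same follows from (10), since $P$ is constant there unless $\|v-\Gamma_j(s)\|\le1$.

The functions $D$, $h_\pm'$ and $h_\pm''$ are bounded, which settles the first coordinate of $G$. For the second coordinate, use $\delta\sqrt n/a\le1$ and the disjointness of the zones. The noise is at most $2$. Finally, $F(0)=10\varepsilon$ and $F\ge\min h_-\ge-2$. ∎

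### C.2 Location of the Stationary Points

**Lemma 11.** *If $\operatorname{dist}(0,\partial F(x))\le\varepsilon$, then $s>s_*$ and $\|v-\Gamma_N(s)\|<1/\sqrt5$.*

**Proof.** The last two terms of (11) contribute at most $10\varepsilon+2\delta\le11\varepsilon$ to the $(s,v)$ part of a subgradient. Hence

$$
\|\nabla_{s,v}U\|\le12\varepsilon,\qquad|\partial_{(1,z)}U|\le17\varepsilon\quad\text{for all }\|z\|\le1. \tag{12}
$$

Here $\partial_{(1,z)}$ is the derivative along $(1,z)$ in the $(s,v)$ variables. For $1\le s\le s_*$ we have

$$
\nabla_vU=D\nabla_vP,\qquad\partial_{(1,z)}U=D\,\partial_{(1,z)}P+\lambda(2P-1). \tag{13}
$$

*Case 1: $s<1$.* Here $P=\Theta(\|v\|^2)$, and

$$
\nabla_vF=\Big(2D\Theta'+\frac{10\varepsilon}{\sqrt{1+\|v\|^2}}\Big)v .
$$

This has norm above $\varepsilon$ if $\|v\|\ge1/7$. Otherwise $P\le1/4$, and $\partial_sU\le-\lambda(1-P)+\lambda P\le-\lambda/2$, contradicting (12).

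*Case 2: $1\le s\le s_*$ and $|\tau_j|>1$ for all $j$.* By (10), locally $P=\Theta(k(s)\|y\|^2+E)$ with $y=v-\Gamma_i(s)$ for some $i$. Here $1\le k\le60$, $|k'|\le120$, $0\le E\le a^2$ and $|\partial_sE|\le4a^2$.

The first bound in (12) gives $2D\Theta'k\|y\|\le12\varepsilon$. Since $\|y\|\le1$ whenever $\Theta'>0$,

$$
|D\,\partial_{(1,z_i)}P|\le D\Theta'\big(120\|y\|^2+4a^2\big)\le721\varepsilon .
$$

Now (12) and (13) force $P\in[3/8,5/8]$. Then $\Theta'\ge6$ and $k\|y\|^2\ge3/80-a^2\ge1/36$. This makes $2D\Theta'k\|y\|\ge2$, a contradiction.

*Case 3: $|\tau_j|\le1$ for some $j$.* Suppose first that $\mu_j>1/16$. Then $\tilde w_i\ne b_{j,i}$ for more than $n/16$ indices. The $w$ part of every subgradient of the last term in (11) has norm at least $\delta/(4a)=2500a$. This exceeds $1920a+\varepsilon$, which is impossible by Lemma 10. Hence $\mu_j\le1/16$ and $E_j=a^2$.

Drop the index $j$ on $\tau$, $A$ and $B$, and put

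$$
Q=S(A,B),\quad y=v-\Gamma_{j-1}(s),\quad e=z_j-z_{j-1},\quad W=S_A+60S_B\ge\tfrac78,\quad\theta=\frac{60S_B}W .
$$

Let $\ell=\|y-\theta\tau e\|$, and let $\dot Q$ be the derivative of $Q$ along $(1,(1-\theta)z_{j-1}+\theta z_j)$. Differentiation gives

$$
\|\nabla_vQ\|=2W\ell,\qquad\dot Q=2W\big[(1-\theta)\tau_+-\theta\tau_-+\theta(1-\theta)\tau\|e\|^2\big].
$$

Since $\|e\|\le2$, we obtain two facts.

(a) If $\tau\ge0$, then $\dot Q\ge0$ and $\sqrt{B/60}=\|y-\tau e\|\le\ell+2(1-\theta)\tau\le\ell+2\dot Q$.

(b) If $\tau<0$, then $\dot Q\le0$ and $\|y\|^2\le5(\|y-\tau e\|^2+\tau^2)=B/12$. When $S_B=0$, we have $\dot Q=0$ and $Q=\ell^2+a^2$. When $S_B>0$, we have $B<3A/2$, so $A\le A/8+a^2$ and $Q\le2a^2$.

If $P\ge3/4$, then $Q\ge1/10$, and these facts give $\dot Q\ge0$. The directional derivative in (13) is then at least $\lambda/2$, contradicting (12).

So $P<3/4$ and $\Theta'\ge5$. Now (12) and (13) give $\ell\le\lambda$ and $|\dot Q|\le\lambda$. In situation (a), $B\le540\lambda^2\le a^2/2\le A/2$, so $\theta=1$, $\dot Q=0$ and $Q\le a^2$. In situation (b), $\dot Q\le0$ and $Q\le2a^2$. Either way $P\le1/4$, and the directional derivative is at most $-\lambda/2$. This again contradicts (12).

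*Case 4: $s>s_*$.* Here $P=\Theta(\|v-\Gamma_N(s)\|^2)$. If $\|v-\Gamma_N(s)\|^2\ge1/5$, then $P=1$, $\nabla P=0$ and $\partial_sU=\lambda$, contradicting (12). ∎

### C.3 The Cost of Each Gate

Say that $x$ *exposes* gate $j$ if at least one of the following holds:

- **(C)** $\mu_j(w)<1/8$;
- **(P)** $\tau_j>0$ and $\|v-\Gamma_i(s)\|<\frac12\min\{\tau_j,1\}$ for some $i\ge j$.

Call $x$ *successful* if it lies within distance $1/100$ of a point satisfying the hypothesis of Lemma 11. By that lemma, a successful point satisfies (P) with $i=N$ for every $j$.

Define a version of the trench that ends at gate $j$:

$$
P^{(j)}=\begin{cases}P,&\tau_j\le-2,\\ \Theta\big(\|v-\Gamma_{j-1}(s)\|^2+(\tau_j)_+^2\big),&\tau_j>-2.\end{cases}
$$

It depends only on hidden parameters with index below $j$.

**Lemma 12.** *At a point that does not expose gate $j$, the functions $P$ and $P^{(j)}$ have the same value and gradient.*

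**Proof.** The claim is immediate for $\tau_j<-2$. Since (C) fails, $E_j$ and its gradient vanish. Put $\rho=\|v-\Gamma_j(s)\|$, so that $\|v-\Gamma_{j-1}(s)\|\le\rho+2|\tau_j|$.

If $-2\le\tau_j\le0$, then $A_j\le5(\rho^2+\tau_j^2)=B_j/12$. If $0<\tau_j<1$, the failure of (P) gives $\tau_j\le2\rho$, so $A_j\le29\rho^2\le B_j/2$. In both cases $S(A_j,B_j)$ has the value and gradient of $A_j$.

If $\tau_j\ge1$, then $v$ is at distance at least $1/2$ from $\Gamma_i(s)$ for all $i\ge j$. On the domain of the $j$th formula, (10) gives $P=1$. On the domain of a later formula, $S\ge\frac78\cdot\frac14>\frac15$, so again $P=1$. Both functions equal their maximum value $1$ and have zero gradient. ∎

**Proof of Theorem 7.** Draw all $z_j$ and $b_j$ independently and uniformly. Let $t_0=\lfloor n/(16\delta^2)\rfloor$. Consider an algorithm that makes at most $M=Nt_0$ calls, and note that $M+1\le\varepsilon^{-7}$. We regard its output as one more chosen point.

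Some zone receives at most $t_0$ calls. Let $\mathcal E_j$ be the event that the output is successful and zone $j$ receives at most $t_0$ calls. It suffices to bound $\sum_j\mathbb P(\mathcal E_j)$.

Fix $j$. Run the algorithm with the same randomness against the oracle in which $P^{(j)}$ replaces $P$. Halt this *reference run* before its $(t_0+1)$st call in zone $j$. By Lemma 12, until it halts, it agrees with the true run up to and including the choice of the first exposing point. On $\mathcal E_j$, the reference run therefore chooses a point satisfying (P) or (C).

*Condition (P).* Given the other hidden parameters, $z_j$ is uniform and independent of the reference run. For $i\ge j$, $\Gamma_i(s)$ equals $tz_j$ plus terms free of $z_j$, where $t=\tau_j$ or $t=5$. The separation of $\mathcal Z$ shows that, for a given point and index $i$, at most one value of $z_j$ satisfies (P). The probability that some chosen point satisfies (P) is at most $N(M+1)e^{-r/8}$.

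*Condition (C).* A coordinate with $\operatorname{sign}(w_i)\ne b_{j,i}$ contributes at least $1/(2n)$ to $\mu_j$, where we set $\operatorname{sign}(0)=1$. So (C) requires fewer than $n/4$ wrong signs.

The reference run depends on $b_j$ only through at most $t_0$ distinct coins $\eta_j$. If these coins were fair, the run would be independent of $b_j$. Hoeffding's inequality would then bound the probability that some chosen point satisfies (C) by $(M+1)e^{-n/8}$.

The likelihood ratio of the actual coins to fair coins is a product of at most $t_0$ adaptively selected factors $1+\delta b_{j,i}\eta_j$. Under fair coins each factor has conditional second moment $1+\delta^2$. By Cauchy–Schwarz, the actual probability is at most

$$
\Big((1+\delta^2)^{t_0}(M+1)e^{-n/8}\Big)^{1/2}\le\sqrt{M+1}\;e^{-n/32}.
$$

Since $n\ge r\ge200\log(1/\varepsilon)$ and $N\le1/\varepsilon$, the output is successful with probability at most

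$$
N^2(M+1)e^{-r/8}+N\sqrt{M+1}\,e^{-n/32}\le\varepsilon^{16}+\varepsilon^{7/4}\le\tfrac13 .
$$

The same bound then holds for some fixed choice of the hidden parameters. Moreover,

$$
M=\Omega\big(n/(\lambda\delta^2)\big)=\Omega\big(\min\{d,\varepsilon^{-2}\}\,\varepsilon^{-5}\big).
$$

It remains to normalize. Divide $f$ by $\sqrt2$ and $G$ by the absolute constant $c_1\ge1$ of Lemma 10. The resulting instance satisfies Assumption 1. Put $\varepsilon'=\varepsilon/(\sqrt2c_1)$. An $\varepsilon'$-stationary point of this instance lies within $\varepsilon'/2$ of a point $\hat x$ with $\operatorname{dist}(0,\partial F(\hat x))\le\varepsilon$, so it is successful. Renaming $\varepsilon'$ as $\varepsilon$ proves the theorem. ∎

## Appendix D. Proof for Dominated Jacobians

**Proof of Proposition 8.** Let $V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above $R^2$. Then $\dim V\le\operatorname{tr}(\Sigma)/R^2$. Run Algorithm 1 with its lattice in $V$ and with $\dim V$ in place of $d$.

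The proof of Theorem 4 shows that each step has expected error at most $7R^2$ relative to the best step in $V$. By (6) and (9), restricting to $V$ loses at most another $R^2$. Lemma 2 and the cost bound of Theorem 4 give the upper bound.

For the converse, take the instances of Appendix C. The $(s,v)$ block of $\nabla G$ has norm $O(1)$. Its $w$ block satisfies

$$
\mathbb E[\nabla_wG^\top\nabla_wG]\preceq\big((1920a)^2+(\delta/a)^2\big)I_n .
$$

Hence (6) holds for all hidden parameters with $\Sigma=C'\operatorname{diag}(I_{1+r},a^2I_n,0)$, where $C'$ is an absolute constant. Its trace is $O(r+a^2n)=O(\log(1/\varepsilon))$. Theorem 7 with $d\ge\varepsilon^{-2}$ completes the proof. ∎

## References

- D.. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 1983.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
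- H. Asi, V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*, 2021.
- R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.
- A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. *COLT*, 2015.
- S. Bubeck and D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.
- M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.
- X. Chen, B. Wang, M. Yang, Q. Lin, and T. Yang. Stochastic momentum methods for non-smooth non-convex finite-sum coupled compositional optimization. *NeurIPS*, 2025.
- D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 2019.
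- D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Mathematical Programming*, 2019.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
- C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- M. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 2015.
- T. Goda and W. Kitade. Constructing unbiased gradient estimators with finite variance for conditional stochastic optimization. *Mathematics and Computers in Simulation*, 2023.
- A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, and U. Stemmer. Adversarially robust streaming algorithms via differential privacy. *NeurIPS*, 2020.
- L. He and S. Kasiviswanathan. Debiasing conditional stochastic optimization. *NeurIPS*, 2023.
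- Q. Hu, D. Zhu, and T. Yang. Non-smooth weakly-convex finite-sum coupled compositional optimization. *NeurIPS*, 2023.
- Y. Hu, X. Chen, and N. He. Sample complexity of sample average approximation for conditional stochastic optimization. *SIAM Journal on Optimization*, 2020a.
- Y. Hu, S. Zhang, X. Chen, and N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. *NeurIPS*, 2020b.
- Y. Hu, X. Chen, and N. He. On the bias-variance-cost tradeoff of stochastic optimization. *NeurIPS*, 2021.
- J. Li and S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.
- Z. Li, Z. Lin, and Y. Peng. Beyond likelihood ratio bias: Nested multi-time-scale stochastic approximation for likelihood-free parameter estimation. arXiv:2411.12995, 2024.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
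- Q. Tran-Dinh, N. Pham, and L. Nguyen. Stochastic Gauss–Newton algorithms for nonconvex compositional optimization. *ICML*, 2020.
- S. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 1993.
- B. Wang and T. Yang. Finite-sum coupled compositional stochastic optimization: Theory and applications. *ICML*, 2022.
- B. Wang and T. Yang. ALEXR: An optimal single-loop algorithm for convex finite-sum coupled compositional stochastic optimization. arXiv preprint, 2023.
- J. Zhang and L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. *Mathematical Programming*, 2022.
- D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.
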